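# Local Search in Diffusion Models through Recurrence: The Sharp Error Is δ + Kδ²

Claude

*Autonomous unpublished manuscript*

## Abstract

Recurrence, which denoises a sample by one step and then renoises it, is the local search step in inference-time scaling of diffusion models. Zhang et al. (2025) bound its long-run Wasserstein error by $O(\sqrt\delta)$ for strongly log-concave targets, where $\delta$ is the step in half log-SNR. We determine its worst-case error for arbitrary bounded data. If the data are covered by $K$ balls at the scale of the noise, the error in total variation is $\min\{1,\delta+K\delta^2\}$, up to powers of the data radius and independently of the dimension. The term $\delta$ is an explicit reweighting of the target. The term $K\delta^2$ is a drift that accumulates from mode to mode, and we construct finite data sets that attain it, with $K$ as large as exponential in the squared radius. The critical step is therefore $K^{-1/2}$. For each fixed target, the Wasserstein error is $O(\delta)$ without log-concavity.

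## 1 Introduction

Training-free guidance steers a diffusion model with the gradient of a verifier. It is often combined with recurrence, which repeats the guided step at one noise level (Yu et al., 2023; Ye et al., 2024). Zhang et al. (2025) interpret recurrence as Langevin MCMC for a guided distribution $\tilde q_t$. Their Theorem 1 assumes bounded support, strong log-concavity, a Lipschitz score and a Lipschitz Hessian. After $N$ steps it gives

$$W_2=O\big(\sqrt\delta+a+(1-a)^N\big),\qquad \delta=\lambda_{t-1}-\lambda_t,\quad a=e^{-2\lambda_t}-e^{-2\lambda_{t-1}},$$

where $\lambda_t$ is half the log-SNR.

Search is most useful for multimodal targets, which this theorem excludes. General Langevin bounds allow several modes, but they multiply the discretization error by a power of the relaxation time. For just two data points, that time is exponential in their squared distance.

We ask how the error of recurrence really depends on the step and on the number of modes. Our starting point is that the acceleration of the probability flow is a gradient field. The leading error can therefore be absorbed into a modified target, and it does not accumulate between modes. The next term does accumulate, at a rate that we bound from both sides.

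We make three contributions:

**i)** We identify the law produced by recurrence up to an error $\tilde O(K\delta^2)$ in $L^2$ density ratio. The bound needs no log-concavity and no regularity of the data, and it does not depend on the dimension (Theorem 1).

**ii)** We construct $K$-point data sets whose error is $\tilde\Omega(\min\{1,\delta+K\delta^2\})$, even with exact scores and no guidance. In particular, bounded data can require exponentially small steps (Theorem 2).

**iii)** We obtain the same worst-case law for $W_2^2$. This shows when the rate $\sqrt\delta$ improves, when it is optimal, and when it fails (Corollary 1).

## 2 Related Works

**Bias of Langevin MCMC.** For an $L$-smooth strongly log-concave target on $\mathbb R^D$ with condition number $\kappa$, Pedrotti and Whalley (2026) prove that the unadjusted algorithm with step $h\le1/L$ has $W_2$ bias at most $6h\sqrt{\kappa LD}$. First-order discretization bias in the convex case is thus known. Beyond convexity, the guarantees of Cheng et al. (2018), Durmus and Eberle (2024) and Chewi et al. (2025) involve a power of an inverse contraction rate or an isoperimetric constant. Expansions of the invariant law in the step size go back to Talay and Tubaro (1990), and Abdulle et al. (2014) developed them further. Their remainders depend on the target in an unquantified way. We determine the worst-case size of that remainder for recurrence.

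**Perturbation of slowly mixing chains.** O'Cinneide (1993) showed that a small relative perturbation of a finite transition matrix is amplified in its invariant law by at most a multiple of the number of states; see also Thiede et al. (2015). One of our tools is a continuous-space analogue. It uses the higher-order spectral gap of mixtures (Koehler et al., 2024) and disjointly supported test functions, as in Lee et al. (2014). A perturbation argument around the original target would give only $K\delta$. The sharp law needs the modified target and the matching construction.

**Denoising and renoising.** Exact probability-flow denoising followed by renoising preserves the marginal, an idea used in restart sampling (Xu et al., 2023). Kadkhodaie et al. (2026) avoid dependence on the ambient dimension by integrating the linear drift exactly, as DDIM recurrence does. Lam et al. (2026) correct the bias with an accept–reject step, whereas we study the unmodified algorithm. The mechanism in our lower bound is the ratchet effect of statistical physics (Reimann, 2002).

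## 3 Backgrounds

### 3.1 Diffusion Models at a Fixed Noise Level

Let $x_t=\alpha_tx_0+\sigma_t\xi$ with $\xi\sim\gamma:=\mathcal N(0,I_D)$, and let $\lambda_t=\log(\alpha_t/\sigma_t)$. We fix $t$ and use the variables $x=x_t/\sigma_t$ and $y=\alpha_tx_0/\sigma_t$. Distances in the original variables are $\sigma_t$ times ours.

Let $q$ be the law of $y+\xi$. With a guidance potential $g$, the rescaled target $\tilde q_t$ is

$$\pi\propto q\,e^{g},\qquad \pi=e^{\Psi}\gamma,\qquad \Psi(x)=\log\mathbb E\,e^{\langle x,y\rangle-|y|^2/2}+g(x)+\text{const}.$$

Noising is the Ornstein–Uhlenbeck (OU) kernel $O_s(x,\cdot)=\mathcal N(e^{-s}x,(1-e^{-2s})I)$. Its generator is $\mathcal L=\Delta-x\cdot\nabla$.

### 3.2 Guided Recurrence

With DDIM, the recurrence of Zhang et al. (2025, Appendix C.3) reads

$$x^{i+1}=e^{-\delta}x^i+(1-e^{-\delta})\nabla\Psi(x^i)+\sqrt{1-e^{-2\delta}}\,\xi^i .\tag{1}$$

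DDPM with the posterior variance $\tilde\beta_t$ gives (1) with $\delta=2(\lambda_{t-1}-\lambda_t)$. The kernel of (1) is

$$P(x,\cdot)=O_\delta(T(x),\cdot),\qquad T(x)=x+(e^\delta-1)\nabla\Psi(x).$$

We write $\rho_N=\rho_0P^N$ for the law after $N$ steps and $\hat\pi$ for the invariant law.

## 4 Methods

**Problem Formulation.** A Gaussian convolution has full support, so we impose the bounded-support hypothesis on the data. Tensors carry the Hilbert–Schmidt norm. The letters $C,c$ denote positive absolute constants that may change from line to line, and $0<\delta\le1$.

**Assumption 1.** For some $R\ge2$, we have $|y|\le R$ almost surely. The potential $g$ is $C^8$, with $\operatorname{osc}g\le\log R$ and $|\nabla^jg|\le R^j$ for $1\le j\le8$.

Without guidance, this says only that the data are bounded. For the usual choice $g=w\log f(x_{0|t})$, it holds with some $R$ whenever the verifier $f$ is positive and $C^8$. Indeed, $x_{0|t}=\mathbb E[x_0\mid x_t]$ is bounded and has bounded derivatives.

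Suppose $K$ balls of radius $1/2$ cover the support of $y$. Let $C_P$ be the larger of $1$ and the Poincaré constant of $\pi$, and set $K_*=\min\{K,\sqrt{C_P}\}$. We start the chain in

$$\mathcal P=\{\rho:W_\infty(\rho,\gamma)\le2R\},$$

a class that contains both pure noise and the unguided marginal $q$.

### 4.1 Convergence without Log-Concavity

Define

$$\chi=\tfrac12\big(\Psi+\mathcal L\Psi+\tfrac12|\nabla\Psi|^2\big)+\text{const},\qquad \pi(\chi)=0.$$

**Theorem 1.** *Suppose that Assumption 1 holds and that*

$$\zeta:=\big(R^2+\log\tfrac1\delta\big)^{C}K_*\,\delta^2\le1 .$$

*Then, for $\rho_0\in\mathcal P$ and $N\ge3/\delta$,*

$$\Big\|\frac{d\rho_N}{d\pi}-1-\delta\chi\Big\|_{L^2(\pi)}\le\zeta+e^{CR^2-cN\delta/C_P}.\tag{2}$$

*Moreover, $\|\chi\|_{L^2(\pi)}\le R^C$. With $E_N=R^C\delta+\zeta+e^{CR^2-cN\delta/C_P}$, we have*

$$\mathrm{TV}(\rho_N,\pi)\le E_N,\qquad W_2(\rho_N,\pi)\le\min\big\{\sqrt{2C_P}\,E_N,\ 4R\sqrt{E_N}\big\}.\tag{3}$$

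*The same bounds hold for $\hat\pi$ without the exponential terms.*

Assumption 1 implies $C_P<\infty$. So every fixed target satisfies $W_2=O(\delta+e^{-cN\delta/C_P})$, whether or not it is log-concave. In total variation, the first-order term involves neither $K$ nor $C_P$. The proof is in Appendix C.

### 4.2 Optimality in the Step and the Number of Modes

**Theorem 2.** *Let $R\ge C$, $2\le K\le e^{cR^2}$ and $\delta\le R^{-C}$. In some dimension, there is a distribution on at most $K$ points of the ball of radius $R$ for which unguided recurrence satisfies*

$$\mathrm{TV}(\hat\pi,\pi)\ge c\min\{\delta+K\delta^2,\ R^{-C}\}.$$

*If $\delta\ge e^{-cR^2}$, the same lower bound holds for $W_2^2(\hat\pi,\pi)$.*

**Corollary 1.** *Let $R,K,\delta$ be as in Theorem 2. Over all dimensions and all instances with these parameters,*

$$R^{-C}\min\{1,\delta+K\delta^2\}\le\sup\mathrm{TV}(\hat\pi,\pi)\le R^{C}\min\{1,\delta+K\delta^2\}.$$

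*If $\delta\ge e^{-cR^2}$, the same holds for $\sup W_2^2(\hat\pi,\pi)$.*

Among bounds whose constants are polynomial in $R$, the Wasserstein rate $\sqrt\delta$ is thus valid and optimal for $K\le1/\delta$. It fails when $K\delta$ and $1/\delta$ both exceed every power of $R$. Taking $K=\lfloor e^{cR^2}\rfloor$ and $\delta=K^{-1/2}$ gives an error of at least $R^{-C}$ with an exponentially small step. The proofs are in Appendix D.

## 5 Case Studies

We now describe the two data sets behind Theorem 2.

### 5.1 Reweighting of Modes

When $g=0$, we have $\nabla\Psi=\mathbb E[y\mid x]$ and $\nabla^2\Psi=\operatorname{Cov}(y\mid x)$. The divergence of the posterior from the prior equals $x\cdot\nabla\Psi-\frac12\mathbb E[|y|^2\mid x]-\Psi$. Hence

$$\chi(x)=\tfrac14\operatorname{tr}\operatorname{Cov}(y\mid x)-\tfrac12\mathrm{KL}\big(\mathrm{Law}(y\mid x)\,\|\,\mathrm{Law}(y)\big)+\text{const}.\tag{4}$$

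Near an isolated data point of mass $w$, this is approximately $\frac12\log w+\text{const}$. To first order, recurrence changes the mass to a multiple of $w^{1+\delta/2}$. Two points with unequal masses therefore attain the term $\delta$.

### 5.2 A Chain of Ratchets

Put $\ell=R/2$, and let $e_0,\dots,e_{M+1}$ be orthonormal. Before normalization, place mass $1$ at each point

$$y_i=\sqrt2\,\ell\,(e_i+e_{i+1}),\qquad 0\le i\le M,$$

and mass $\beta e^{-3\ell^2/8}$ at each point $\frac14y_i+\frac34y_{i+1}$. Here $\beta\in(0,1]$ is a small absolute constant.

The light points carry almost no mass, but they make each barrier asymmetric. We show that recurrence gives $y_{i+1}$ more weight than $y_i$, by a factor $1+\Theta(\ell^4\delta^2)$. These factors multiply along the chain, although the whole chain lies in a ball of radius $R$.

## 6 Limitations and Conclusion

The worst-case error of recurrence is $\delta+K\delta^2$ up to powers of $R$, which we have not optimized. We assume exact scores and treat one noise level. Our guidance must be the gradient of a bounded potential with eight derivatives, while Zhang et al. ask for three derivatives of the log target. Strong guidance enters through $R\ge e^{\operatorname{osc}g}$. Non-gradient guidance and other DDPM variances are not covered.

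## A Appendix Overview

Appendix B states the cited inequalities and proves a rough density bound. Appendix C proves Theorem 1. Appendix D proves Theorem 2 and Corollary 1. For a signed measure, $\|\cdot\|$ denotes the total mass of its absolute value.

## B Preliminaries

We use the following published results.

1. An $a$-strongly log-concave law has Poincaré and log-Sobolev constants at most $1/a$. Reweighting by $e^f$ multiplies them by at most $e^{\operatorname{osc}f}$. A log-Sobolev constant $\Lambda$ implies $W_2^2\le2\Lambda\,\mathrm{KL}$ (Bakry et al., 2014).
2. If $\pi$ has Poincaré constant $\Lambda$, then $W_2^2(v\pi,\pi)\le2\Lambda\operatorname{Var}_\pi v$ for every density $v$ (Liu, 2020).
3. The Poincaré constant of $q$ is at most $e^{4R^2}$ (Bardet et al., 2018). Thus $C_P\le Re^{4R^2}$.
4. Meyer's inequality holds with dimension-free constants that are polynomial in $p\ge2$ (Pisier, 1988). We use its standard second-order form for tensor-valued $F$:
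$$\|\mathcal LF\|_{L^p(\gamma)}\le Cp^C\big(\|\nabla F\|_{L^p(\gamma)}+\|\nabla^2F\|_{L^p(\gamma)}\big).\tag{5}$$

The derivatives of $\Psi-g$ are posterior cumulants of $y$. Hence $|\nabla\Psi|\le2R$, and $|\nabla^j\Psi|\le CR^j$ for $1\le j\le8$.

Call a law $\nu$ *admissible* if $e^{-2}\le d\nu/d\pi\le e^2$. Call a law $\mu$ *moderate* if $\|(d\mu/d\gamma)^{\pm1}\|_{L^r(\gamma)}\le e^{CrR^2}$ for all $r\ge1$. For moderate $\mu,\mu'$, Hölder's inequality gives

$$\Big\|\frac{d\mu}{d\mu'}\Big\|_{L^4(\mu')}\le e^{CR^2},\qquad \|F\|_{L^p(\mu)}\le C\|F\|_{L^{2p}(\mu')}\quad(p\ge R^2).\tag{6}$$

**Lemma 1.** *The kernel $P$ has a unique invariant law $\hat\pi$. The class $\mathcal P$ contains $\hat\pi$ and every law $e^f\gamma$ with $f$ $2R$-Lipschitz. The following laws are moderate: $\pi$; $\hat\pi$; $\nu O_s$ for admissible $\nu$; and $\rho_N$ for $\rho_0\in\mathcal P$, $N\ge3/\delta$.*

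*Proof.* Drive the stationary Langevin diffusions of $e^f\gamma$ and $\gamma$ by the same Brownian motion. Their distance at time $s$ is at most $2R$ plus $e^{-s}$ times the initial distance. Taking a weak limit gives $e^f\gamma\in\mathcal P$.

The same coupling in discrete time shows that $P$ preserves $\mathcal P$. This class is convex and weakly compact, and $P$ is Feller, so $\mathcal P$ contains an invariant law. It is unique because $P$ has a positive density.

The function $\log O_se^\Psi$ is $2R$-Lipschitz, and $\log(d\nu O_s/d\gamma)$ differs from it by at most $2$. Gaussian concentration shows that $\pi$ and $\nu O_s$ are moderate.

For $\rho_N$ we use coupling by change of measure (Arnaudon et al., 2006). Put $h=1-e^{-\delta}$ and $n=\lceil1/h\rceil\le3/\delta$. Let $z_k$ be a stationary chain with kernel $O_\delta$, with $z_0$ coupled to $x^0\sim\rho_0$ so that $|x^0-z_0|\le2R$. The sequence $z_k+(1-k/n)(x^0-z_0)$ ends at $z_n$. It obeys (1) with additional predictable shifts of norm at most $6hR$.

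The Gaussian change of measure $Z$ that removes these shifts has total squared standardized shift at most $36nhR^2\le72R^2$. Thus $\mathbb EZ^r\le e^{36r(r-1)R^2}$ for $|r|\ge1$. Since $d\rho_n/d\gamma=\mathbb E[Z\mid z_n]$, Jensen's inequality shows that $\rho_n$ is moderate. Apply this to the initial laws $\rho_{N-n}$ and $\hat\pi$. ∎

## C Convergence Analysis

We first construct a law that is exactly invariant for a denoiser within $\delta^3$ of $T$. We then compare this law with $\hat\pi$.

### C.1 The Modified Target

Define

$$\mathcal A\Theta=\mathcal L\Theta+|\nabla\Theta|^2,\qquad\mathcal B\Theta=\mathcal L\Theta+\tfrac12|\nabla\Theta|^2,\qquad\mathcal L_\Theta F=\mathcal LF+\nabla\Theta\cdot\nabla F.$$

Write $F=\mathcal O_j(a)$ if $\|\nabla^iF\|_{L^p(\gamma)}\le a\,p^C$ for $0\le i\le j$ and all $p\ge R^2$. Products and contractions of two such fields keep the index $j$. A gradient lowers it by one. By (5) and $\nabla^i\mathcal L=(\mathcal L-i)\nabla^i$, the operator $\mathcal L$ lowers it by two. In particular, $\Psi=\mathcal O_8(1)$ and $\chi=\mathcal O_6(1)$. By (6), these bounds also hold under any moderate law.

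**Lemma 2.** *There are an admissible law $\nu$ and a map $S$ that pushes $\mu:=\nu O_\delta$ forward to $\nu$, such that for all $p\ge R^2$,*

$$\|S-T\|_{L^p(\mu)}\le p^C\delta^3,\qquad\Big\|\log\frac{d\mu}{d\pi}-\delta\chi\Big\|_{L^p(\mu)}\le p^C\delta^2.$$

*Proof.* Put $\chi_0=\chi-\mathcal A\Psi$. Its $\pi$-mean is zero, since $\pi(\mathcal A\Psi)=\gamma(\mathcal Le^\Psi)=0$. Set

$$\nu=e^{\Theta_0}\gamma,\qquad\Theta_0=\Psi+\sin(\delta\chi_0)-\log\pi\big(e^{\sin(\delta\chi_0)}\big).$$

Then $\nu$ is admissible, and $\Theta_0=\Psi+\delta\chi_0+\mathcal O_6(\delta^2)$.

Write $\nu O_s=e^{\Theta_s}\gamma$, so that $\partial_s\Theta_s=\mathcal A\Theta_s$. For the OU process $X_s$ started from $\nu$, reversibility gives

$$\big(e^{-\Theta_s}\nabla^je^{\Theta_s}\big)(X_s)=e^{-js}\,\mathbb E\big[(e^{-\Theta_0}\nabla^je^{\Theta_0})(X_0)\mid X_s\big].$$

The derivatives of $\Theta_s$ are polynomials in these tensors. Jensen's inequality, Lemma 1 and (6) give $\Theta_s=\mathcal O_6(1)$, uniformly in $s\le\delta$. Integrating in $s$ gives $\Theta_s=\Psi+\mathcal O_4(\delta)$. Hence $\mathcal A\Theta_s=\mathcal A\Psi+\mathcal O_2(\delta)$, and

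$$\Theta_\delta=\Psi+\delta\chi+\mathcal O_2(\delta^2).\tag{7}$$

This is the second claim.

The probability flow $\dot x_s=-\nabla\Theta_s(x_s)$ has a velocity of at most linear growth, and it transports $\nu$ to $\nu O_s$. Let $S$ be its backward map $x_\delta\mapsto x_0$. Along the flow,

$$\ddot x_s=-\nabla\mathcal B\Theta_s,\qquad\dddot x_s=-\nabla\mathcal L_{\Theta_s}\mathcal A\Theta_s+(\nabla^2\mathcal B\Theta_s)\nabla\Theta_s.\tag{8}$$

The last field is $\mathcal O_0(1)$, and the law of $x_s$ is moderate. Taylor's formula with integral remainder and (7) give, up to errors of $L^p(\mu)$ norm at most $p^C\delta^3$,

$$S-\mathrm{id}\simeq\delta\nabla\Theta_\delta-\tfrac{\delta^2}2\nabla\mathcal B\Theta_\delta\simeq\delta\nabla\Psi+\delta^2\nabla\big(\chi-\tfrac12\mathcal B\Psi\big)=\big(\delta+\tfrac{\delta^2}2\big)\nabla\Psi\simeq T-\mathrm{id}.\quad∎$$

### C.2 Stability of the Invariant Law

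From now on, $p=C_0(R^2+\log\frac1\delta)$, where $C_0$ is a sufficiently large absolute constant.

**Proposition 1.** *Let $\nu$ be admissible, and let $S$ push $\mu=\nu O_\delta$ forward to $\nu$. Suppose that*

$$\mu(|S-T|>\varepsilon\delta)\le e^{-p},\qquad\varepsilon\ge\delta^3,\qquad p^3K_*\varepsilon\le1.$$

*Then $|\log(d\hat\pi/d\mu)|\le p^3K_*\varepsilon$ outside a set of $(\mu+\hat\pi)$-mass at most $e^{-p/5}$. Moreover, for $0\le F\le1$,*

$$\operatorname{Var}_{\hat\pi}(P^NF)\le e^{-cN\delta/C_P}+e^{-p/6}.\tag{9}$$

*Proof.* **Comparing transitions.** Put

$$J(dx,dz)=\mu(dx)P(x,dz),\qquad J_0(dx,dz)=\mu(dx)O_\delta(S(x),dz).$$

Both marginals of $J_0$ equal $\mu$. Where $|S-T|\le\varepsilon\delta$, the two Gaussian means are $a\le\varepsilon\sqrt{\delta/2}$ standard deviations apart. The likelihood ratio is $e^{a\xi-a^2/2}$, with $\xi$ standard normal under $P(x,\cdot)$. Restricting to $|\xi|\le2\sqrt p$ gives

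$$|J_0-J|\le\eta J+J',\qquad\eta=4\varepsilon\sqrt{p\delta},\qquad\|J'\|\le3e^{-p},\tag{10}$$

for some positive measure $J'$.

**Spectral inequalities.** For bounded $F$, let

$$\mathcal E(F)=\int(F(z)-F(x))^2dJ_0,\qquad\mathcal V(F)=\nu\big(O_\delta F^2-(O_\delta F)^2\big)=\min_H\int(F(z)-H(x))^2dJ_0.$$

Then $\mathcal V\le\mathcal E$ and $\mu(F^2)=\nu((O_\delta F)^2)+\mathcal V(F)$. Gaussian integration by parts gives $\nu(|\nabla O_\delta F|^2)\le\mathcal V(F)/(2\delta)$. The Poincaré inequality for $\nu$ now yields

$$\operatorname{Var}_\mu F\le\Gamma_1\mathcal V(F),\qquad\Gamma_1=100C_P/\delta.\tag{11}$$

Partitioning the data according to the covering writes $q$ as a mixture of at most $K$ laws. Each is $\frac34$-strongly log-concave, since its posterior covariance is at most $\frac14I$. If $G$ has mean zero under each of them, then $\nu(G^2)\le\frac43e^4R\,\nu(|\nabla G|^2)$.

Applying this to $G=O_\delta F$, we find that $\mu(F^2)\le\Gamma\mathcal E(F)$ on a subspace of codimension at most $k$, with $(k,\Gamma)=(K,100R/\delta)$. By (11), the same holds with $(k,\Gamma)=(1,\Gamma_1)$. Choose a pair for which $k\sqrt\Gamma\le10K_*\sqrt{R/\delta}$.

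Disjointly supported functions satisfy $\mathcal E(\sum c_jF_j)\le2\sum c_j^2\mathcal E(F_j)$. It follows that

$$\text{at most }k\text{ disjointly supported functions can satisfy }\mathcal E(F_j)<\mu(F_j^2)/(2\Gamma).\tag{12}$$

**Balance across level sets.** Put $u=\log(d\hat\pi/d\mu)$. For $r\in\mathbb R$, define

$$A_r=\{u(x)>r\ge u(z)\},\qquad B_r=\{u(x)\le r<u(z)\},\qquad U_r=A_r\cup B_r.$$

Each of the measures $e^{u(x)}J$ and $J_0$ has equal marginals, so each gives $A_r$ and $B_r$ equal mass. With (10), this gives

$$\int_{U_r}|e^{u(x)-r}-1|\,dJ=J(B_r)-J(A_r)\le\eta J(U_r)+3e^{-p}.$$

Let $d_r=\min\{|u(x)-r|,1\}$. The integrand is at least $d_r/2$, and $\eta\le d_r/4$ unless $|u(x)-r|<4\eta$. Absorbing this part into the left side and using (10) again, we get

$$\int_{U_r}d_r\,dJ_0\le8\eta\,\mu(|u-r|<4\eta)+27e^{-p}.\tag{13}$$

Let $u_0$ be a $\mu$-median of $u$, and put $w=80\eta\sqrt\Gamma$. Since $C_0$ is large, $48kpw\le\frac14p^3K_*\varepsilon$. In particular, $4\eta\le w\le1$. For $j\in\mathbb Z$, set

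$$I_j=[u_0+jw,u_0+(j+1)w),\qquad m_j=\mu(u\in I_j),$$

and let $G_j$ be $(u-u_0)/w-j$ clipped to $[0,1]$.

The set $\{r\in I_j:(x,z)\in U_r\}$ is an interval of length $w|G_j(x)-G_j(z)|$ on one side of $u(x)$. The integral of $d_r$ over this interval is at least half its squared length. Integrating (13) over $I_j$ therefore gives

$$\mathcal E(G_j)\le\frac{m_{j-1}+m_j+m_{j+1}+\tau}{50\Gamma},\qquad\tau=e^{-p/2}.\tag{14}$$

Here we used $e^{-p}\le\eta^2\tau$, which follows from $\eta\ge\delta^4$.

**Counting peaks.** Call $j$ *heavy* if $m_j\ge\tau$. Call a heavy $j$ a *peak* if $m_i\le2m_j$ whenever $|i-j|\le2$.

The function $F_j=G_{j-1}-G_{j+1}$ equals $1$ on $\{u\in I_j\}$ and vanishes unless $u\in I_{j-1}\cup I_j\cup I_{j+1}$. At a peak, (14) gives $\mathcal E(F_j)\le24m_j/(50\Gamma)$. Applying (12) to each residue class modulo $3$ shows that there are at most $3k$ peaks.

From any other heavy index, a move of at most two places more than doubles the mass. So every heavy index is within $2p$ of a peak, and at most $15kp$ indices are heavy.

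Hence there is $j$ with $2\le j\le45kp+2$ such that none of $j-1,j,j+1$ is heavy. The function $G_j$ vanishes on a set of $\mu$-mass at least $1/2$. By (11) and (14),

$$\mu(u\ge u_0+48kpw)\le2\operatorname{Var}_\mu G_j\le\Gamma_1\tau .$$

The lower tail is treated in the same way. Thus $|u-u_0|\le\frac14p^3K_*\varepsilon$ outside a set of $\mu$-mass at most $2\Gamma_1\tau$. By (6) and $C_P\le Re^{4R^2}$, this set has $(\mu+\hat\pi)$-mass at most $e^{-p/5}$. Comparing the two masses of its complement gives $|u_0|\le\frac14p^3K_*\varepsilon+2e^{-p/5}$. This proves the first claim.

**Mixing.** For $0\le F\le1$, put $v_F=PF^2-(PF)^2$. Take $H=PF$ in the definition of $\mathcal V$. Then (10) and (11) give $\operatorname{Var}_\mu F\le\Gamma_1(2\mu(v_F)+3e^{-p})$. Since $|u|\le1$ outside the exceptional set,

$$\operatorname{Var}_{\hat\pi}F\le C\Gamma_1\big(\hat\pi(v_F)+e^{-p/5}\big).$$

Finally, $\hat\pi(v_F)=\operatorname{Var}_{\hat\pi}F-\operatorname{Var}_{\hat\pi}PF$. Iterating gives (9). ∎

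### C.3 Putting Together

*Proof of Theorem 1.* By Lemma 2 and Markov's inequality, Proposition 1 applies with $\varepsilon=p^C\delta^2$. We obtain a set $\mathcal G$ on which

$$\Big|\log\frac{d\hat\pi}{d\pi}-\delta\chi\Big|+|\delta\chi|^2\le p^CK_*\delta^2\le1.\tag{15}$$

By (6), its complement has mass at most $e^{-p/11}$ under both $\pi$ and $\hat\pi$. On $\mathcal G$, exponentiate (15). On the complement, use Hölder's inequality and the $L^4$ bound in (6). This proves (2) for $\hat\pi$.

Let $n$ be as in Lemma 1. Since $\rho_n$ and $\hat\pi$ are moderate, (9) gives

$$\|\rho_N-\hat\pi\|\le e^{CR^2}\big(e^{-cN\delta/C_P}+e^{-p/12}\big).$$

Apply $\|v\|_2\le\|v\|_1^{1/3}\|v\|_4^{2/3}$ to $v=d(\rho_N-\hat\pi)/d\pi$. This yields $\|v\|_{L^2(\pi)}\le e^{CR^2-cN\delta/C_P}+\delta^2$, and (2) follows. The bound on $\chi$ follows from $\chi=\mathcal O_6(1)$.

We now have $\|d\rho_N/d\pi-1\|_{L^2(\pi)}\le E_N$. This gives $\mathrm{TV}\le E_N/2$ and, by Liu's inequality, the first bound on $W_2$.

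For the second, write $\pi=\int\pi_y\,m(dy)$ with $\pi_y\propto e^g\mathcal N(y,I)$. Each $\pi_y$ lies in $\mathcal P$ and has log-Sobolev constant at most $R$. Put $\bar v(y)=\pi_y(d\rho_N/d\pi)$ and $\bar\rho=\int\bar v(y)\pi_y\,m(dy)$. Transporting within components and using the chain rule for entropy, we get

$$W_2^2(\rho_N,\bar\rho)\le2R\,\mathrm{KL}(\rho_N\|\pi)\le2R\log(1+E_N^2)\le2RE_N .$$

A maximal coupling of $\bar vm$ and $m$ gives $W_2^2(\bar\rho,\pi)\le(4R)^2E_N/2$. The triangle inequality completes (3). ∎

## D Details of the Lower Bound

Throughout, $g=0$, $R=2\ell$ is large, and $\delta\le R^{-C}$.

### D.1 Two Points

Place mass $\frac13$ at $-R$ and mass $\frac23$ at $R$. Then $\pi(|x|<R/2)\le e^{-R^2/8}$. By (4), $\int_{x\ge R/2}\chi\,d\pi\to\frac19\log2$ as $R\to\infty$. Theorem 1 gives

$$\hat\pi(x\ge R/2)-\pi(x\ge R/2)\ge\delta/20.$$

Hence $\mathrm{TV}\ge\delta/20$. If $\delta\ge e^{-cR^2}$, every coupling moves mass at least $\delta/40$ across the interval $(-R/2,R/2)$. So $W_2^2\ge R^2\delta/40$.

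### D.2 One Link

From now on, $\delta\ge e^{-cR^2}$, so $p\asymp\ell^2$. Consider the one-dimensional data with mass $1$ at $\pm\ell$ and mass $\beta e^{-3\ell^2/8}$ at $\ell/2$. Then

$$\Psi(x)=\psi(\ell x)+\text{const},\qquad\psi(t)=\log\big(e^{-t}+e^t+\beta e^{t/2}\big).$$

**Lemma 3.** *Let $w_\pm=\hat\pi(\pm x>0)$ and $\theta=w_+/w_-$. For a suitable absolute constant $\beta$,*

$$\log\theta\asymp\ell^4\delta^2,\qquad\|\hat\pi-w_-\mathcal N(-\ell,1)-w_+\mathcal N(\ell,1)\|\le C\ell^2\delta^{-1}e^{-3\ell^2/8}.$$

*Proof.* **One more order.** Every derivative of $\Psi$ is bounded by a power of $\ell$, so we can carry Lemma 2 one order further. Define

$$\chi_2=\tfrac16\Psi+\mathcal L_\Psi\big(\tfrac12\chi-\tfrac16\mathcal A\Psi\big)+\tfrac16\int_0^x\Psi'(\mathcal B\Psi)'',\qquad\chi_1=\chi_2-\mathcal L_{2\Psi}\big(\chi_0+\tfrac12\mathcal A\Psi\big).$$

In the definition of $\Theta_0$, replace $\delta\chi_0$ by $\delta\chi_0+\delta^2\chi_1$. The linearization of $\mathcal A$ at $\Psi$ is $\mathcal L_{2\Psi}$. Therefore

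$$\Theta_\delta=\Psi+\delta\chi+\delta^2\chi_2+\text{const}+\mathcal O_5(\delta^3).$$

By (8), the coefficient of $\delta^3$ in $S$ is now

$$\chi_2'-\tfrac12(\mathcal L_\Psi\chi)'+\tfrac16(\mathcal L_\Psi\mathcal A\Psi)'-\tfrac16\Psi'(\mathcal B\Psi)''=\tfrac16\Psi',$$

which agrees with that of $T$. Thus $\|S-T\|_{L^p(\mu)}\le p^C\delta^4$. Apply Proposition 1 with $\varepsilon=p^C\delta^3$ and $K=3$. Outside a set of $(\pi+\hat\pi)$-mass at most $e^{-\ell^2}$,

$$\log(d\hat\pi/d\pi)=\delta\chi+\delta^2\chi_2+\text{const}+O(\ell^C\delta^3).\tag{16}$$

**The gain across the barrier.** The function $\psi(t)-|t|$ and its derivatives are $O(e^{-|t|/2})$ for $|t|\ge1$. On $|x|\ge\ell/2$, up to errors $\ell^Ce^{-\ell^2/4}$, we therefore have

$$\Psi=\ell|x|+\text{const},\qquad\mathcal B\Psi=\tfrac12\ell^2-\ell|x|,\qquad\mathcal L_\Psi\mathcal A\Psi=\ell|x|-\ell^2.$$

To this accuracy, $\chi$ takes the same constant value on both half-lines. The function $\chi_2$ is constant on each half-line. Its right value exceeds its left value by

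$$\varkappa=\frac16\int_{\mathbb R}\Psi'(\mathcal B\Psi)''\,dx=\frac16\int_{\mathbb R}(x-\Psi')\Psi''^2\,dx=-\frac{\ell^4}6\int_{\mathbb R}\psi'\psi''^2\,dt+O(\ell^2).$$

The middle equality follows by integration by parts, using $\Psi'(\pm\infty)=\pm\ell$.

Now $\psi''=1-\psi'^2-\frac34\beta e^{t/2-\psi}$ and $\int\psi'(1-\psi'^2)\psi''\,dt=0$. Hence

$$-\int\psi'\psi''^2\,dt=\tfrac34\beta\int\psi'\psi''e^{t/2-\psi}\,dt.$$

As $\beta\to0$, the last integral converges to $\frac12\int\tanh t\,\operatorname{sech}^3t\;e^{t/2}\,dt>0$. Fix $\beta>0$ small enough that it is positive. Then $\varkappa\asymp\ell^4$.

Each half-line has $\pi$-mass $\frac12+O(e^{-\ell^2/8})$. By (15) and (16),

$$\log\theta=\varkappa\delta^2+O(\ell^C\delta^3+e^{-\ell^2/8})\asymp\ell^4\delta^2 .$$

**The shape of each mode.** For an unnormalized Gaussian mixture $f$ with centres in the ball of radius $R$, let $P_f$ be its recurrence kernel. If $f$ consists of some of the components of $f'$, their posterior means differ by at most $2R(f'-f)/f'$. Since $R\sqrt\delta\le1$,

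$$\|P_f(x,\cdot)-P_{f'}(x,\cdot)\|\le C\,\frac{f'(x)-f(x)}{f'(x)}.\tag{17}$$

Let $\hat\pi_+$ be the restriction of $\hat\pi$ to $x>0$. Let $P_+$ be the kernel of the single point $\ell$, which is an OU kernel centred at $\ell$. By (15), $\hat\pi\le C\pi$ apart from mass $e^{-\ell^2}$. So (17) gives $\|\hat\pi_+(P-P_+)\|\le Ce^{-3\ell^2/8}$.

Also, $\|\hat\pi_+P-\hat\pi_+\|$ is at most the stationary probability of a sign change in one step. This is at most $\hat\pi(|x|<1)+e^{-c/\delta}\le Ce^{-3\ell^2/8}$.

Therefore $\|\hat\pi_+P_+-\hat\pi_+\|\le Ce^{-3\ell^2/8}$. After $\lceil\ell^2/\delta\rceil$ applications of $P_+$, the measure $\hat\pi_+$ is within $C\ell e^{-\ell^2}$ of $w_+\mathcal N(\ell,1)$. Summing the one-step errors, and repeating on the left, proves the second claim. ∎

### D.3 Joining the Links

Take the data of Section 5.2, with $1\le M\le\min\{e^{cR^2},R^{-C}\delta^{-2}\}$. For large $C$, Theorem 1 applies and $\theta^M\le e$.

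Let $n_i$ be the density of $\mathcal N(y_i,I)$. The $i$-th light point contributes $b_i=\beta n_i^{1/4}n_{i+1}^{3/4}$. We use the unnormalized densities

$$q=\sum n_i+\sum b_i,\qquad q_i=n_i+b_i+n_{i+1},$$

and call $q_i$ the $i$-th *link*. Consecutive links point in orthogonal directions.

**Overlaps.** Consider two components that share no link. The squared distance between their centres is:

- $8\ell^2$ for two heavy points;
- at least $4\ell^2$ for a heavy point and a light point;
- at least $\frac52\ell^2$ for two light points.

Components $f,f'$ with masses $a,a'$ and centres at distance $d$ satisfy $\int\sqrt{ff'}=\sqrt{aa'}\,e^{-d^2/8}$. In all three cases this is at most $e^{-11\ell^2/16}$. Let $\omega(x)$ be the sum of $\min\{f(x),f'(x)\}$ over these pairs. Then

$$\int\omega\le CM^2e^{-11\ell^2/16}.\tag{18}$$

At each $x$, there is a link outside which every component is at most $\omega(x)$. If the two largest components share a link, choose that link, since any outside component shares no link with at least one of them. Otherwise, choose a link containing the largest component.

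**An almost invariant measure.** Let $\hat q_i$ be the invariant density of $P_{q_i}$ with total mass $\theta^i+\theta^{i+1}$. Up to this factor, it is the law in Lemma 3 times a Gaussian in the orthogonal directions. Put

$$r_i=\hat q_i-\theta^in_i-\theta^{i+1}n_{i+1},\qquad\hat q=\sum_{i=0}^{M-1}\hat q_i-\sum_{i=1}^{M-1}\theta^in_i=\sum_{i=0}^M\theta^in_i+\sum_{i=0}^{M-1}r_i .$$

Then $\int r_i=0$ and $\|r_i\|\le C\ell^2\delta^{-1}e^{-3\ell^2/8}$. By (15), $\hat q_i+|r_i|\le Cq_i$ apart from a function of integral at most $Ce^{-\ell^2}$. These remainders add at most $CMe^{-\ell^2}$ to the integrals below, and we omit them from the pointwise bounds.

Each $\hat q_j$ and $n_j$ is invariant for its own kernel. So $\hat qP-\hat q=\int D_x\,dx$, where

$$D_x=\sum_{j=0}^{M-1}\hat q_j(x)(P-P_{q_j})(x,\cdot)-\sum_{j=1}^{M-1}\theta^jn_j(x)(P-P_{n_j})(x,\cdot).$$

Fix $x$ and its chosen link $i$. By (17), the term of link $i$ has norm at most $CM\omega$. The links with $|j-i|\ge2$ and the points with $j\notin\{i,i+1\}$ contribute at most $CM\omega$ in total. If $i\ge1$, the terms of link $i-1$ and point $i$ combine to

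$$\hat q_{i-1}\,(P_{n_i}-P_{q_{i-1}})+(r_{i-1}+\theta^{i-1}n_{i-1})(P-P_{n_i}).$$

Insert $P_{q_i}$ in the last difference and apply (17). The norm is at most

$$CM\omega+C|r_{i-1}|\,(q_i-n_i)/q_i .$$

The last fraction depends only on the coordinate along link $i$. By orthogonality, this coordinate has the same law under the normalized measure $|r_{i-1}|$ as under $n_i$. Hence

$$\int|r_{i-1}|\frac{q_i-n_i}{q_i}=\|r_{i-1}\|\int n_i\frac{q_i-n_i}{q_i}\le\|r_{i-1}\|\int\big(b_i+\min\{n_i,n_{i+1}\}\big)\le C\ell^2\delta^{-1}e^{-3\ell^2/4}.$$

Link $i+1$ and point $i+1$ are treated in the same way. Summing over $i$ and using (18), we obtain, for small $c$,

$$\|\hat qP-\hat q\|\le e^{-5\ell^2/8}.\tag{19}$$

**Comparison with the true invariant law.** Let $y_s=(1-s)y_i+sy_{i+1}$ for $0\le s\le1$. The density of $\mathcal N(y_s,I)$ is

$$e^{2s(1-s)\ell^2}n_i^{1-s}n_{i+1}^s\le e^{\ell^2/2}(n_i+n_{i+1}).$$

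Integrating along the segment gives

$$|n_i(G)-n_{i+1}(G)|^2\le4\ell^2e^{\ell^2/2}(n_i+n_{i+1})(|\nabla G|^2).$$

We also have $\sum n_i\le q\le2\sum n_i$. Splitting the variance within and between components therefore yields $C_P\le CM^2\ell^2e^{\ell^2/2}$.

Put $Z=\sum_{i=0}^M\theta^i$ and $N=\lceil CpC_P/\delta\rceil$. Since $|\hat q|\le Cq$ apart from the remainders, (6) and (9) give $\|\hat qP^N-Z\hat\pi\|\le CMe^{-\ell^2}$. By (19), $\|\hat qP^N-\hat q\|\le Ne^{-5\ell^2/8}\le e^{-\ell^2/9}$. Consequently,

$$\Big\|\hat\pi-\frac1Z\sum_{i=0}^M\theta^in_i\Big\|+\Big\|\pi-\frac1{M+1}\sum_{i=0}^Mn_i\Big\|\le e^{-\ell^2/10}.\tag{20}$$

### D.4 Putting Together

*Proof of Theorem 2.* If $K\delta\le3$, use Section D.1. Otherwise $K>3$ and $\delta\ge e^{-cR^2}$. Take

$$M=\lfloor\min\{K/3,\ R^{-C}\delta^{-2}\}\rfloor ,$$

so that the chain has $2M+1\le K$ points. Define the $4\ell$-Lipschitz function

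$$\phi(x)=\max_{i>M/2}\langle x,y_i\rangle-\max_{i\le M/2}\langle x,y_i\rangle .$$

Under $n_i$, except with probability at most $Me^{-\ell^2/8}$, we have $\phi\ge\ell^2$ if $i>M/2$ and $\phi\le-\ell^2$ otherwise. Since $M\log\theta\le1$, the weights $\theta^i/Z$ give $\{i>M/2\}$ at least $cM\log\theta$ more mass than uniform weights do. By (20) and Lemma 3,

$$\hat\pi(\phi\ge\ell^2)-\pi(\phi>-\ell^2)\ge cM\ell^4\delta^2 .$$

This is a lower bound on total variation. Every coupling moves this much mass by at least $\ell/2$, so it is also a lower bound on $W_2^2$. Finally, $M\delta^2\ge c\min\{\delta+K\delta^2,R^{-C}\}$. ∎

*Proof of Corollary 1.* The lower bounds follow from Theorem 2. For the upper bounds, if $\delta\ge K^{-2}$, then $\log\frac1\delta\le CR^2$. If $\delta<K^{-2}$, then $K\delta^2\le\delta^{3/2}$, which absorbs the logarithms. In both cases $\zeta\le R^C(\delta+K\delta^2)$. When $\zeta\le1$, apply (3). The remaining cases follow from $\mathrm{TV}\le1$ and $W_2\le4R$, the latter because $\pi,\hat\pi\in\mathcal P$. ∎
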